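# Tight Bounds on the Gradient Samples Needed to Estimate the Price of Stability in Weakly Sharp Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples of the players' gradients are needed to estimate the price of stability (PoS) of a stochastic Nash game whose mapping is continuous, monotone, and weakly sharp. For these games, the scheme of Jalilzadeh, Yousefian, and Ebrahimi uses $\mathcal O(\epsilon^{-4})$ samples for accuracy $\epsilon$. We take the strategy sets, the convex Lipschitz social cost, the sharpness modulus $\alpha$, and a second-moment bound $\sigma^2$ to be known, and we count samples rather than arithmetic operations. Let $\kappa=\sigma/\alpha$. First, for every fixed $\kappa\ge100$, we show that the minimax number of samples in dimension $n$ is

$$\Theta\big(\min\{\,n,\ \ln\ln(n/\epsilon),\ \epsilon^{-2}\,\}\big).$$

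Second, if also $\ln(1/\epsilon)\ge\kappa^5$ and $\kappa^2\ln\ln(1/\epsilon)\le n\le1/\epsilon$, this number is $\Theta(\kappa^4\ln\ln(1/\epsilon))$ with universal constants. The lower bounds hold for all randomized methods. The doubly logarithmic upper bound comes from a method that recovers the entire set of equilibria to Hausdorff distance $\epsilon$.

## 1 Introduction

This paper asks how much must be learned about the players of a stochastic Nash game before its efficiency can be evaluated. There are $N$ players. Player $i$ picks $x^{(i)}$ from a compact convex set $X_i\subset\mathbb R^{n_i}$ and pays $\mathbb E[f_i(x,\xi)]$, a convex differentiable function of $x^{(i)}$. Put $X\triangleq\prod_iX_i$ and

$$F(x,\xi)\triangleq\big(\nabla_{x^{(1)}}f_1(x,\xi);\ldots;\nabla_{x^{(N)}}f_N(x,\xi)\big),\qquad F(x)\triangleq\mathbb E[F(x,\xi)].$$

The Nash equilibria form the solution set of the variational inequality $\mathrm{VI}(X,F)$,

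$$S\triangleq\{z\in X: F(z)^T(x-z)\ge0\text{ for all }x\in X\}.$$

For a positive convex social cost $f$, the price of stability is

$$\boxed{\ \mathrm{PoS}\triangleq\frac{\min_{x\in S}f(x)}{\min_{x\in X}f(x)}.\ }$$

Jalilzadeh, Yousefian, and Ebrahimi [14] estimate the two minima by stochastic extra-gradient schemes. After $K$ iterations, the ratio of the expected estimates is within $\mathcal O(K^{-1/4})$ of the PoS. Their result assumes that $F$ is continuous and monotone and that the problem is *weakly sharp*: for some $\alpha>0$,

$$F(z)^T(x-z)\ge\alpha\operatorname{dist}(x,S)\qquad\text{for all }x\in X,\ z\in S.\tag{1}$$

We keep these assumptions and determine how far the number of samples of $F$ can be reduced.

**Example (One gradient can determine all equilibria).** The saddle-point example in [14] has $X=[11,60]\times[10,50]$, $F(x)=(1-0.1x_2,\,0.1x_1)$, and $S=[11,60]\times\{10\}$. Condition (1) holds with $\alpha=1.1$. The mapping varies along $S$, but for every $z\in S$ the minimizers of $x\mapsto F(z)^Tx$ over $X$ are exactly $S$.

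The last property always holds under (1). The difficulty is that iterative methods only reach a neighborhood of $S$. Without a modulus of continuity, $F$ can behave quite differently on $S$ and at the points reached.

**Existing literature on weakly sharp VIs.** Weak sharpness was developed by Burke and Ferris [3] for optimization and by Marcotte and Zhu [19] for VIs, with finite convergence as a main consequence. Polynomial rates for weakly sharp stochastic VIs appear in [13, 15]. The work closest to ours in aim is that of Iusem, Jofré, and Thompson [13]. They show that, after finitely many iterations, an auxiliary problem with a linear objective solves the VI, and they estimate the number of iterations for Lipschitz mappings. Linear or nearly linear rates for finding *one* solution are known for sharp minimization [7, 24] and for finite-sum VIs [20].

For selecting the *best* solution, Kaushik and Yousefian [17] obtained the complexity $\mathcal O(\epsilon^{-4})$ that [14] extends to stochastic problems. For deterministic Lipschitz mappings with a known sharpness threshold, Samadi and Yousefian [23] obtain $\mathcal O(\epsilon^{-1})$ for smooth convex $f$, and a linear rate if $f$ is also strongly convex. The recent variance-reduced bounds for hierarchical VIs in [8] are polynomial in $1/\epsilon$. In our setting, a standard exact penalty argument gives $\mathcal O(\epsilon^{-2})$.

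**Gap in the literature.** These results do not identify the number of samples of $F$ that the PoS requires. We know of no matching lower bound under (1). We also know of no earlier guarantee that is doubly logarithmic in the accuracy and the dimension for merely continuous stochastic mappings.

**Main contributions.** Let $\sigma^2$ bound $\mathbb E\|F(x,\xi)\|^2$ and let $\kappa=\sigma/\alpha$. In our model $X$, $f$, $\alpha$, and $\sigma$ are known, and only samples of $F$ are charged.

1. We recover all of $S$ to Hausdorff distance $\epsilon$ from $\mathcal O(\kappa^4(\ln\kappa+\ln\ln(\bar n/\epsilon)))$ samples, where $\bar n\triangleq\max_in_i$. A variant recovers $S$ exactly from $\mathcal O(\kappa^4n\ln\kappa)$ samples in dimension $n$ (Theorem 1).
2. We construct two families of hard games. They show that the minimax complexity of the PoS is $\Theta(\min\{n,\ln\ln(n/\epsilon),\epsilon^{-2}\})$ for fixed $\kappa\ge100$. They also show that the factor $\kappa^4$ is optimal in the range given in the abstract (Theorem 2).

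A double logarithm arising from a search over scales appears in the work of Carmon and Hinder [5, 6] on stochastic optimization with an unknown initial distance. Their lower bound uses noisy binary search [16], and ours shares this idea. In their setting the double logarithm multiplies a complexity of order $\epsilon^{-2}$, whereas here it can be the whole dependence on $\epsilon$. Other standard tools are credited where they are used.

**Outline of the paper.** Section 2 gives the model and the method. Section 3 contains the geometric facts, and Section 4 analyzes the method. Section 5 derives upper bounds for the PoS, and Section 6 proves the lower bounds.

**Notation.** Norms are Euclidean. We write $\mathcal P_C$ for the projection onto $C$, $d(x)\triangleq\operatorname{dist}(x,S)$, and $d_H$ for the Hausdorff distance. The ball of radius $\kappa$ about the origin is $\mathbb B_\kappa$. The centroid of a compact convex set is taken within its affine hull. From now on, constants in $\mathcal O$, $\Omega$, and $\Theta$ are universal unless stated otherwise.

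## 2 Algorithm Outline

We rescale so that $\alpha=1$ and $X$ has diameter at most one. Throughout, $\kappa\ge2$ and $0<\epsilon\le1/16$.

**Assumption 1 (Problem properties).**

(i) Each $X_i$ is nonempty, compact, and convex, $\sum_in_i\le n$, and $\operatorname{diam}X\le1$.

(ii) $F$ is continuous and monotone on $X$, and (1) holds with $\alpha=1$.

(iii) $f$ is convex and $1$-Lipschitz, and $\min_Xf\ge1$.

**Assumption 2 (Random samples).** A query at $x\in X$ returns the vector $F(x,\xi)$ for a fresh independent $\xi$. Its mean is $F(x)$, and $\mathbb E\|F(x,\xi)\|^2\le\kappa^2$.

**Definition 1 (Minimax complexity).** Consider randomized methods that know $X_1,\ldots,X_N$, $f$, $\kappa$, and $\epsilon$. Let $Q(n,\kappa,\epsilon)$ be the least $K$ for which some such method makes at most $K$ adaptive queries and, on every game satisfying Assumptions 1 and 2, estimates the PoS within $\epsilon$ with probability at least $2/3$.

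**Remark 1.** The method in [14] samples one block of $F$ at a time. Our lower bounds also apply to that weaker oracle, and our upper bounds apply after multiplication by $N$. Unlike [14], our method needs $\alpha$ and $\sigma$ as inputs. A social cost that must itself be sampled is discussed in Remark 3.

The method learns a vector $w$ from which the equilibria can be read off. Define

$$E_i(w)\triangleq\Big\{y\in X_i:(w^{(i)})^T(y-x)\le\tfrac12\|y-x\|\text{ for all }x\in X_i\Big\},\qquad E(w)\triangleq\prod_iE_i(w).$$

The set $E_i(w)$ consists of the approximate minimizers of a linear function in the sense of Ekeland [9]. It is compact and contains the exact minimizers. Let $a(w)\in X$ be the point whose $i$th block is the centroid of $\operatorname{conv}E_i(w)$.

We use three subroutines and the constants

$$\eta=\tfrac1{2000},\quad T=\lceil144\kappa^2/\eta^2\rceil,\quad R=\lceil10^4\kappa^2\rceil,\quad\delta=10^{-7}\kappa^{-2},\quad T_0=\lceil\log_{4/3}(1/\delta)\rceil.$$

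Below, $a\in X$, $\lambda>0$, and $H$ is a continuous monotone mapping on $X$ that has unbiased samples with second moment at most $9\kappa^2$.

**Prox$(H,a,\lambda)$** approximates a proximal step. Set $x_1=a$. For $t=1,\ldots,T$, draw a sample $g_t$ of $H(x_t)$ and put

$$x_{t+1}=\mathcal P_X\Big(x_t-\tfrac2{t+1}(\lambda g_t+x_t-a)\Big).$$

Return $\hat x=\sum_{t=1}^T\omega_tx_t$ and $\hat u=(a-\hat x)/\lambda$, where $\omega_t=\frac{2t}{T(T+1)}$.

**Search$(H,a,\Lambda)$** selects a scale from a grid $\Lambda=\{\lambda_1<\cdots<\lambda_M\}$. Give every index weight one. Let $T_1$ be the least odd integer with $T_1\ge\max\{T_0,20\log_2M\}$. Repeat the following $T_1$ times.

- Choose $j$ such that each of $\{i\le j\}$ and $\{i\ge j\}$ carries at least half of the total weight. Call Prox$(H,a,\lambda_j)$.
- If $\|\hat u\|>9/40$, halve the weights of all $i\le j$.
- If $\|\hat u\|<3/40$ and $j>1$, halve the weights of all $i\ge j$.

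Return $\lambda_j$, where $j$ is the median of the $T_1$ chosen indices.

**Refine$(y,\lambda)$** moves $y$ toward $S$. Keep a stack $y_0,\ldots,y_s$, initially holding only $y_0=y$. Repeat the following $T_0$ times.

- Call Prox$(F,y_s,2^{-s}\lambda)$.
- If $\|\hat u\|\le1/2$, push $\hat x$. Otherwise remove $y_s$, unless $s=0$.

Return the top of the stack.

For $s\in(0,1)$, let $\Lambda(s)$ be the grid $s,2s,4s,\ldots$, ending at its first element that is at least $5$.

> **Algorithm 1 (Recovering the set of equilibria)**
>
> Set $\rho=\epsilon/(6(\bar n+1)\kappa)$ and $r=\eta\rho/(4\kappa)$.
>
> **Phase I.** Set $w=0$. Repeat at most $R$ times:
>
> 1. Choose $y\in\operatorname{argmin}_{x\in X}w^Tx$ and let $\lambda=\text{Search}(F,y,\Lambda(r))$.
> 2. If $\lambda$ is the smallest grid point, end the phase.
> 3. Let $x=\text{Refine}(y,\lambda)$ and update $w:=w+(y-x)/\lambda$.
>
> Let $y^\circ$ be the last point $y$.
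>
> **Phase II.** Reset $w=0$. Repeat at most $R$ times:
>
> 4. Define $H_w(x)=2F\big(\tfrac12(y^\circ+x)\big)-w$ and let $\lambda=\text{Search}(H_w,a(w),\Lambda(\rho))$.
> 5. If $\lambda=\rho$, end the phase.
> 6. Call Prox$(H_w,a(w),\lambda)$ with fresh samples and update $w:=\mathcal P_{\mathbb B_\kappa}(w+\hat u)$.
>
> Return $\hat S=E(w)$.

**Remark 2.** Phase I needs only projections and linear minimization over $X$. Phase II also needs $a(w)$, which depends only on $w$ and the known sets $X_i$. We do not claim that $a(w)$ is computable in polynomial time, and we have not optimized the constants.

## 3 Preliminaries and Background

Assumptions 1 and 2 are in force in Sections 3–5. The set $S$ is nonempty, compact, and convex [10], and $\|F(x)\|\le\kappa$ on $X$. Monotonicity and (1) give

$$F(x)^T(x-z)\ge F(z)^T(x-z)\ge d(x)\qquad\text{for all }x\in X,\ z\in S.\tag{2}$$

For an equilibrium $z^\circ\in S$, arbitrary for now, write

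$$c\triangleq F(z^\circ),\qquad\ell(x)\triangleq c^T(x-z^\circ).$$

**Lemma 1 (Structure of the equilibria).** We have $\ell=0$ on $S$ and $d\le\ell\le\kappa d$ on $X$. Moreover, $S=\prod_iS_i$ for compact convex sets $S_i$, and

$$(c^{(i)})^T\big(y-\mathcal P_{S_i}(y)\big)\ge\operatorname{dist}(y,S_i)\qquad\text{for all }y\in X_i.$$

*Proof.* For $z\in S$, monotonicity gives $0\le\ell(z)\le F(z)^T(z-z^\circ)\le0$. Hence $\ell(x)=c^T(x-\mathcal P_S(x))\le\kappa d(x)$, while $\ell\ge d$ by (1). Thus $S$ is the set of minimizers of a linear function over a product, so it is a product. For the last claim, apply $\ell\ge d$ to a point whose $i$th block is $y$ and whose other blocks lie in the sets $S_l$. ∎

Given $H$, $a$, and $\lambda$, let $x_\lambda$ be the unique solution of $\mathrm{VI}(X,H+(\bullet-a)/\lambda)$. Put $u_\lambda\triangleq(a-x_\lambda)/\lambda$ and $\varphi(\lambda)\triangleq\|u_\lambda\|$. Then

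$$(H(x_\lambda)-u_\lambda)^T(x-x_\lambda)\ge0\qquad\text{for all }x\in X.\tag{3}$$

The next lemma is standard. Part (b) is the finite termination property of proximal steps (cf. [12]).

**Lemma 2 (Proximal points).**

(a) If $\lambda<\mu$, then $(\lambda/\mu)\varphi(\lambda)\le\varphi(\mu)\le\varphi(\lambda)$.

(b) Let $H=F$. Then $\lambda\varphi(\lambda)\le d(a)$. If $\varphi(\lambda)<1$, then $x_\lambda\in S$ and $d(a)=\lambda\varphi(\lambda)$.

*Proof.* (a) Monotonicity and (3) give $(u_\lambda-u_\mu)^T(\mu u_\mu-\lambda u_\lambda)\ge0$. By Cauchy–Schwarz,

$$(\varphi(\mu)-\varphi(\lambda))(\mu\varphi(\mu)-\lambda\varphi(\lambda))\le0,$$

which is the claim.

(b) By (2) and (3), $u_\lambda^T(x_\lambda-z)\ge d(x_\lambda)\ge0$ for all $z\in S$. The choice $z=\mathcal P_S(a)$ yields $\|a-x_\lambda\|\le d(a)$. The choice $z=\mathcal P_S(x_\lambda)$ yields $\varphi(\lambda)d(x_\lambda)\ge d(x_\lambda)$. So $\varphi(\lambda)<1$ forces $x_\lambda\in S$, and then $d(a)\le\|a-x_\lambda\|$. ∎

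**Lemma 3 (Minkowski–Radon inequality [2]).** Let $m\ge1$, and let $a$ be the centroid of a nonempty compact convex set $C$ of dimension at most $m$. Then $a-\frac1m(y-a)\in C$ for every $y\in C$.

The following lemma reduces the comparison of two sets to the value of a function at a single point.

**Lemma 4 (A single test point).** For a vector $w$, define

$$\Psi_w(x)\triangleq\max_{z\in S}\Big\{(c-w)^T(x-z)-\tfrac13\|x-z\|\Big\}.$$

(a) If $\|w-c\|<1/2$, then $E(w)=S$.

(b) For every $w$, we have $d_H(E(w),S)\le6(\bar n+1)\,\Psi_w(a(w))$. In particular, $\Psi_w(a(w))\ge0$.

*Proof.* Let $y\in E(w)$ and $z=\mathcal P_S(y)$. Lemma 1 and the definition of $E_i(w)$ give

$$(c-w)^T(y-z)\ge\tfrac12\sum_i\|y^{(i)}-z^{(i)}\|\ge\tfrac12d(y).\tag{4}$$

(a) If $\|c-w\|<1/2$, then (4) forces $d(y)=0$. Conversely, for $y\in S_i$ and $x\in X_i$,

$$(w^{(i)})^T(y-x)\le(w^{(i)}-c^{(i)})^T(y-x)\le\tfrac12\|y-x\|.$$

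(b) By (4), $\Psi_w(y)\ge d(y)/6\ge0$ for all $y\in E(w)$.

Next fix $z\in S$. Let $y^{(i)}$ minimize $(w^{(i)})^Tx+\frac12\|x-z^{(i)}\|$ over $x\in X_i$. The triangle inequality shows that $y^{(i)}\in E_i(w)$. Comparison with $x=z^{(i)}$ gives

$$(w^{(i)})^T(z^{(i)}-y^{(i)})\ge\tfrac12\|y^{(i)}-z^{(i)}\|.$$

Summing over $i$ and using $c^T(y-z)\ge0$, we get $\Psi_w(y)\ge\|y-z\|/6\ge\operatorname{dist}(z,E(w))/6$. The two estimates together show that some $y\in E(w)$ satisfies $\Psi_w(y)\ge d_H(E(w),S)/6$.

The function $\Psi_w$ is concave, being the partial maximum of a jointly concave function over a convex set. It is therefore nonnegative on $\operatorname{conv}E(w)=\prod_i\operatorname{conv}E_i(w)$. Lemma 3, applied in each block with $m=\bar n$, gives

$$a(w)=\tfrac1{\bar n+1}y+\tfrac{\bar n}{\bar n+1}y'\qquad\text{for some }y'\in\operatorname{conv}E(w).$$

Hence $\Psi_w(a(w))\ge\Psi_w(y)/(\bar n+1)$. ∎

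## 4 Performance analysis

We first analyze the subroutines. The averaging weights in Prox are those of [18].

**Lemma 5 (Error bounds for Prox).** The output of Prox$(H,a,\lambda)$ satisfies the following.

(a) $\mathbb E\|\hat u-u_\lambda\|^2\le\eta^2$.

(b) Suppose that $z\in X$, a vector $b$, and $\tau\ge0$ satisfy $H(x)^T(x-z)\ge b^T(x-z)-\tau$ for all $x\in X$. Then

$$\mathbb E\big[(b-u_\lambda)^T(\hat x-z)\big]\le\tau+\eta\|x_\lambda-z\|+\tfrac12\eta^2\lambda.$$

*Proof.* Put $\gamma_t=2/(t+1)\le1$ and $v_t=\lambda g_t+x_t-a$. Since

$$\|x_{t+1}-a\|\le(1-\gamma_t)\|x_t-a\|+\gamma_t\lambda\|g_t\|,$$

induction gives $\mathbb E\|x_t-a\|^2\le9\kappa^2\lambda^2$. Thus $\mathbb E\|v_t\|^2\le36\kappa^2\lambda^2$. For any $z\in X$, nonexpansiveness of the projection gives

$$v_t^T(x_t-z)-\tfrac12\|x_t-z\|^2\le\tfrac{t-1}4\|x_t-z\|^2-\tfrac{t+1}4\|x_{t+1}-z\|^2+\tfrac{\|v_t\|^2}{t+1}.$$

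Because $a=x_\lambda+\lambda u_\lambda$, the left side equals

$$\lambda(g_t-u_\lambda)^T(x_t-z)+\tfrac12\|x_t-x_\lambda\|^2-\tfrac12\|x_\lambda-z\|^2.$$

Multiply by $\omega_t$, sum, and take expectations. The distances on the right telescope, and $\sum_t\omega_t/(t+1)\le2/T$. Therefore

$$\begin{aligned}&\mathbb E\sum_t\omega_t\Big[\lambda(H(x_t)-u_\lambda)^T(x_t-z)+\tfrac12\|x_t-x_\lambda\|^2\Big]\\&\qquad+\tfrac12\mathbb E\|x_{T+1}-z\|^2-\tfrac12\|x_\lambda-z\|^2\ \le\ \frac{72\kappa^2\lambda^2}T\ \le\ \tfrac12\eta^2\lambda^2.\end{aligned}\tag{5}$$

For $z=x_\lambda$, the inner products in (5) are nonnegative by monotonicity and (3). Jensen's inequality then proves (a). We also obtain $\mathbb E\|x_{T+1}-x_\lambda\|\le\eta\lambda$. For general $z$, this implies

$$\tfrac12\mathbb E\|x_{T+1}-z\|^2-\tfrac12\|x_\lambda-z\|^2\ge-\eta\lambda\|x_\lambda-z\|.$$

Insert this bound and the hypothesis of (b) into (5), and divide by $\lambda$. ∎

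A call to Prox is *accurate* if $\|\hat u-u_\lambda\|\le1/40$.

**Corollary 1.** Among $L\ge T_0$ adaptively chosen calls to Prox, at most $L/10$ are inaccurate with probability at least $1-\delta$.

*Proof.* Given the past, a call is inaccurate with probability at most $1600\eta^2=1/2500$. The number $B$ of inaccurate calls thus satisfies $\mathbb E[2^{10B}]\le(1+1024/2500)^L\le(3/2)^L$. Markov's inequality gives $\mathbb P(B\ge L/10)\le(3/4)^L\le\delta$. ∎

Call a grid *admissible* if $\varphi(\lambda_1)\le1/5$ or if $\varphi(\lambda_j)\in[1/10,1/5]$ for some $j$. Every grid $\Lambda(s)$ is admissible. Indeed, $\varphi(\lambda)\le1/\lambda\le1/5$ at its last point, and by Lemma 2(a) doubling $\lambda$ reduces $\varphi$ by at most a factor of two.

Search is a multiplicative-weights form of noisy binary search (cf. [4, 16]).

**Lemma 6 (Finding a scale).** On an admissible grid with $M$ points, Search uses $\mathcal O(\kappa^2\ln(\kappa M))$ samples. With probability at least $1-\delta$, its output satisfies

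$$\varphi(\lambda)\le\tfrac14,\qquad\text{and either }\lambda=\lambda_1\text{ or }\varphi(\lambda)\ge\tfrac1{20}.\tag{6}$$

*Proof.* The number of samples is $TT_1$. Since $\varphi$ is nonincreasing, the indices satisfying (6) form an interval $I$. Choose $j^*$ with $\varphi(\lambda_{j^*})\in[1/10,1/5]$ if there is one, and put $j^*=1$ otherwise.

An accurate call at $j$ never halves the weight of $j^*$. If $\|\hat u\|>9/40$, then $\varphi(\lambda_j)>1/5$, so $j<j^*$. If $\|\hat u\|<3/40$ and $j>1$, then $\varphi(\lambda_j)<1/10$, so $j>j^*$.

Suppose at most $T_1/10$ calls are inaccurate, and let $h$ be the number of calls that halve some weights. Each of these multiplies the total weight by at most $3/4$. Comparison with the weight of $j^*$ gives $2^{-T_1/10}\le M(3/4)^h$, so

$$h\le\frac{T_1/10+T_1/20}{\log_2(4/3)}\le\frac{3T_1}8.$$

More than half of the calls are therefore accurate and halve nothing. Their indices lie in $I$, and hence so does the median. ∎

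The stack in Refine follows the backtracking idea of [11].

**Lemma 7 (Refining a point).** Suppose $d(y)\le\lambda/4$. Then Refine$(y,\lambda)$ uses $\mathcal O(\kappa^2\ln\kappa)$ samples and returns $x\in X$ with $\|x-y\|\le\lambda$. With probability at least $1-\delta$, we have $d(x)\le\lambda/(40\kappa)$.

*Proof.* Consecutive entries satisfy $\|y_{i+1}-y_i\|\le2^{-i-1}\lambda$. The top entry is thus within $2^{-i}\lambda$ of $y_i$ for every $i$.

Call $y_i$ *good* if $d(y_i)\le2^{-i}\lambda/4$, and *bad* otherwise. The entry $y_0$ is good. Consider an accurate call at $y_s$ and apply Lemma 2(b).

- If the call pushes, then $\varphi<1$. The exact proximal point lies in $S$, so $d(\hat x)\le2^{-s}\lambda/40$ and the new entry is good.
- If $y_s$ is good, then $\varphi\le1/4$, so the call pushes.

An accurate call therefore adds a good entry or removes a bad one. Among $y_1,\ldots,y_s$, the number of good entries minus the number of bad entries rises by one at each accurate call, and falls by at most one at any other call. By Corollary 1, with probability at least $1-\delta$ it ends at $0.8T_0$ or more. Some good entry then has index at least $0.8T_0$, and

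$$d(x)\le\tfrac54\,2^{-0.8T_0}\lambda\le\tfrac54\delta\lambda\le\lambda/(40\kappa).\qquad∎$$

We say that Search or Refine *succeeds* if the conclusion of its lemma holds. The number of rounds in Phase I is bounded by the perceptron argument of Novikoff [22].

**Proposition 1 (Phase I).** Run Phase I with admissible grids of at most $M$ points, which may depend on $y$. It uses $\mathcal O(\kappa^4\ln(\kappa M))$ samples. With probability at least $0.99$, it stops at a point with $d(y^\circ)\le\lambda_1/4$, where $\lambda_1$ is the smallest point of the last grid.

*Proof.* The sample bound follows from Lemmas 6 and 7. All calls succeed with probability at least $1-2R\delta\ge0.99$, and we assume that they do. By (6) and Lemma 2(b), each round has $d(y)=\lambda\varphi(\lambda)\le\lambda/4$. This gives the hypothesis of Lemma 7, as well as the claimed bound on stopping.

In a round that does not stop, $d(y)\ge\lambda/20$. The increment $v=(y-x)/\lambda$ has $\|v\|\le1$. It also has $w^Tv\le0$ by the choice of $y$. By Lemma 1,

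$$c^Tv=\frac{\ell(y)-\ell(x)}\lambda\ge\frac{d(y)-\kappa d(x)}\lambda\ge\frac1{40}.$$

After $k$ updates, $\|w\|^2\le k$ and $k/40\le c^Tw\le\kappa\sqrt k$. Thus $k\le1600\kappa^2<R$, and the phase stops. ∎

Since $F$ can vary along $S$, tests at different locations could move $w$ toward different vectors. Querying midway to $y^\circ$ makes a single vector $c$ valid for all of them. For the analysis of Phase II, suppose $d(y^\circ)\le r$ and take $z^\circ=\mathcal P_S(y^\circ)$. Put $\tau\triangleq2\kappa r=\eta\rho/2$.

**Lemma 8 (Anchoring).** Let $\|w\|\le\kappa$. Then $H_w$ is continuous and monotone, its samples have second moment at most $9\kappa^2$, and

$$H_w(x)^T(x-z)\ge(c-w)^T(x-z)-\tau\qquad\text{for all }x\in X,\ z\in S.$$

*Proof.* The first claims are immediate. Put $x'=(y^\circ+x)/2$. By (2),

$$F(x')^T(x'-z^\circ)\ge\ell(x')\ge\tfrac12\ell(x),\qquad F(x')^T(x'-z)\ge0.$$

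Adding gives $2F(x')^T(x-z+y^\circ-z^\circ)\ge\ell(x)=c^T(x-z)$. It remains to use $\|F(x')\|\le\kappa$ and $\|y^\circ-z^\circ\|\le r$. ∎

**Proposition 2 (One round of Phase II).** Suppose Search succeeds in step 4.

(a) If $\lambda=\rho$, then $d_H(E(w),S)\le\epsilon$.

(b) If $\lambda>\rho$, then the updated vector $w^+$ satisfies $\mathbb E\|c-w^+\|^2\le\|c-w\|^2-10^{-3}$, where the expectation is over step 6.

*Proof.* Write $a=a(w)$, $b=c-w$, and $u=u_\lambda$. By (6), $\|u\|\le1/4$.

(a) Lemma 8 and (3) give, for all $z\in S$,

$$b^T(x_\lambda-z)-\tau\le u^T(x_\lambda-z)\le\tfrac14\|x_\lambda-z\|.$$

Thus $\Psi_w(x_\lambda)\le\tau$. The function $\Psi_w$ is $3\kappa$-Lipschitz and $\|a-x_\lambda\|\le\rho/4$, so $\Psi_w(a)\le\tau+\frac34\kappa\rho\le\kappa\rho$. Lemma 4(b) and the choice of $\rho$ prove the claim.

(b) Since $\Psi_w(a)\ge0$, some $z\in S$ has $b^T(a-z)\ge\frac13\|a-z\|$. Hence $(b-u)^T(a-z)\ge\frac1{12}\|a-z\|$. By Lemma 8, we may apply Lemma 5(b) to this $z$. Using $\hat x=a-\lambda\hat u$, $\|x_\lambda-z\|\le\|a-z\|+\lambda/4$, and $\tau\le\eta\lambda/2$, we obtain

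$$\lambda\,\mathbb E[(b-u)^T\hat u]\ge\big(\tfrac1{12}-\eta\big)\|a-z\|-\tau-\tfrac14\eta\lambda-\tfrac12\eta^2\lambda\ge-\eta\lambda.$$

Because $c\in\mathbb B_\kappa$,

$$\|c-w^+\|^2\le\|b-\hat u\|^2=\|b\|^2-2(b-u)^T\hat u+\|\hat u-u\|^2-\|u\|^2.$$

By (6), $\|u\|\ge1/20$. The expectation is therefore at most $\|b\|^2+2\eta+\eta^2-1/400\le\|b\|^2-10^{-3}$. ∎

**Theorem 1 (Recovery of all equilibria).** Let Assumptions 1(i), 1(ii), and 2 hold.

**(i)** Algorithm 1 uses $\mathcal O\big(\kappa^4(\ln\kappa+\ln\ln(\bar n/\epsilon))\big)$ samples, and $d_H(\hat S,S)\le\epsilon$ with probability at least $4/5$.

**(ii)** There is a method that uses $\mathcal O(\kappa^4n\ln\kappa)$ samples and returns exactly $S$ with probability at least $4/5$.

*Proof.* (i) Both grids have $\mathcal O(\ln(\kappa\bar n/\epsilon))$ points, and there are at most $2R$ rounds. This gives the sample bound. By Proposition 1, $d(y^\circ)\le r$ with probability at least $0.99$. Condition on such a point $y^\circ$.

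Let $w_k$ be the vector after round $k$ of Phase II. Let $A_k$ be the event that, in each of the first $k$ rounds, Search succeeds and returns $\lambda>\rho$. This event is determined before step 6 of round $k$, and $A_k\subseteq A_{k-1}$. Proposition 2(b) gives

$$\mathbb E\big[\|c-w_k\|^2\mathbf 1_{A_k}\big]\le\mathbb E\big[\|c-w_{k-1}\|^2\mathbf 1_{A_{k-1}}\big]-10^{-3}\,\mathbb P(A_k).$$

Summing yields $\mathbb P(A_R)\le10^3\kappa^2/R\le0.1$. Some search fails with probability at most $R\delta\le0.01$. Outside these two events, the phase stops after a successful search, and Proposition 2(a) applies.

(ii) Let $\mathcal N$ be a maximal subset of $\mathbb B_\kappa$ with pairwise distances at least $1/2$. A volume comparison gives $|\mathcal N|\le(4\kappa+1)^n$. By maximality and Lemma 4(a), $S=E(v)$ for some $v\in\mathcal N$.

Run Phase I with the following grids. At the point $y$, let $D_y$ be the set of positive numbers among $\operatorname{dist}(y,E(v))$, $v\in\mathcal N$. If $D_y$ is empty, then $y\in S$ and we stop. Otherwise use the grid $\{\min D_y\}\cup5D_y$.

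This grid is admissible by Lemma 2(b). If $y\in S$, then $\varphi\equiv0$. If $y\notin S$, then $d(y)\in D_y$ and $\varphi(5d(y))=1/5$. The bound $d(y^\circ)\le\frac14\min D_{y^\circ}$ of Proposition 1 forces $y^\circ\in S$. So, with probability at least $0.99$, we obtain an exact equilibrium from $\mathcal O(\kappa^4n\ln\kappa)$ samples.

Finally, let $w$ be the mean of $\lceil40\kappa^2\rceil$ samples at $y^\circ$. By Chebyshev's inequality, $\|w-F(y^\circ)\|<1/2$ with probability at least $0.9$. In that case $E(w)=S$ by Lemma 4(a). ∎

## 5 Approximating the price of stability

Theorem 1 gives two upper bounds on $Q$. We add a third that is independent of the dimension. It is the standard exact penalty bound (cf. [23]), and we include its proof for completeness.

**Proposition 3 (Upper bounds).** We have

$$Q(n,\kappa,\epsilon)=\mathcal O\Big(\min\big\{\kappa^4n\ln\kappa,\ \ \kappa^4(\ln\kappa+\ln\ln(n/\epsilon)),\ \ \kappa^2\epsilon^{-2}\big\}\Big).$$

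*Proof.* The denominator of the PoS is known and is at least one. It is enough to estimate $f^*\triangleq\min_Sf$ within $\epsilon$. Since $|\min_{\hat S}f-f^*|\le d_H(\hat S,S)$, Theorem 1 gives the first two bounds.

For the third, let $\tilde\nabla f$ denote a subgradient and run

$$x_{k+1}=\mathcal P_X\Big(x_k-\tfrac1{3\kappa\sqrt K}\big(\tilde\nabla f(x_k)+2F(x_k,\xi_k)\big)\Big),\qquad k=1,\ldots,K.$$

Let $\bar x$ be the mean of $x_1,\ldots,x_K$, and let $x^*$ be a best equilibrium. The directions have second moment at most $9\kappa^2$. Expanding $\|x_{k+1}-x^*\|^2$, summing, and using (2) and the convexity of $f$ and $d$ gives

$$\mathbb E[f(\bar x)-f^*+2d(\bar x)]\le3\kappa/\sqrt K.$$

As $f(\bar x)-f^*\ge-d(\bar x)$, the quantity in brackets is at least $|f(\bar x)-f^*|$. By Markov's inequality, $K=\lceil81\kappa^2/\epsilon^2\rceil$ suffices. ∎

**Remark 3.** Algorithm 1 never uses $f$. One run therefore serves all social costs satisfying Assumption 1(iii). It also gives the price of anarchy, through $\max_{\hat S}f$.

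Suppose instead that $f$ is available only through unbiased values and subgradients of bounded variance. Stochastic approximation [21] over $\operatorname{conv}\hat S$ and $X$ then completes the estimate with $\mathcal O(\epsilon^{-2})$ samples of $f$, with a constant depending on the variance. No further samples of $F$ are needed. Our doubly logarithmic bound concerns only the samples of $F$.

**Remark 4.** The PoS and the estimates from Theorem 1 lie in $[1,2]$. The median of $\mathcal O(\ln(1/\epsilon))$ independent runs therefore has expected absolute error at most $2\epsilon$.

## 6 Lower bounds and optimality

Both families of hard games use one building block. It is a polytope with candidate equilibria at many scales, and a query at the wrong scale reveals only one sign.

Fix an integer $M\ge2$ and let $m=\lceil64\ln M\rceil$, so that $m+1\le67\ln M$. There are unit vectors $v_1,\ldots,v_M\in\mathbb R^m$ with $v_i^Tv_j\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm m^{-1/2}\}^m$ violate this with probability at most $\binom M2e^{-m/32}<1$. Put

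$$t_j=4^{-j},\qquad z_j=t_j(1,v_j),\qquad Y=\operatorname{conv}\{0,z_1,\ldots,z_M\}.$$

Write points of $Y$ as $y=(y_0,y')$, and let $e_0$ be the first coordinate vector. On $Y$ we have $\|y'\|\le y_0\le1/4$. Hence points of $Y$ have norm at most $\sqrt2/4$ and nonnegative inner products, so $\operatorname{diam}Y\le1/2$. The *windows* $W_j=(t_j/2,2t_j)$ are pairwise disjoint.

For $t>0$, define the smoothed maximum

$$\operatorname{smax}_t(A,B)=\max_{0\le\theta\le1}\big\{(1-\theta)A+\theta B-t\theta^2/2\big\}.$$

It is convex, continuously differentiable, and nondecreasing in each argument. Its gradient is $(1-\theta,\theta)$ for the maximizing $\theta$. This $\theta$ equals $0$ if $B\le A$ and equals $1$ if $B\ge A+t$.

For $J\in\{1,\ldots,M\}$, let

$$\ell_J(y)=4(y_0-2v_J^Ty'+t_J),\qquad h_J(y)=40|y_0-t_J|-t_J,\qquad g_J=\operatorname{smax}_{t_J}(\ell_J,h_J).$$

**Lemma 9 (A hidden scale).**

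(a) $\ell_J(z_J)=0$, and $\ell_J(y)\ge\sqrt2\|y-z_J\|$ on $Y$.

(b) $g_J$ is convex and is continuously differentiable near $Y$, where $\|\nabla g_J\|\le40$. Also, $\nabla g_J(z_J)=\nabla\ell_J$.

(c) If $y\in Y$ and $y_0\notin W_J$, then $h_J(y)-\ell_J(y)\ge9t_J$ and $\nabla g_J(y)=40\operatorname{sign}(y_0-t_J)e_0$.

*Proof.* (a) The equality is immediate. By convexity, it suffices to check the inequality at the points generating $Y$. We have $\ell_J(0)=4t_J\ge\sqrt2\|z_J\|$. For $j\ne J$, we have $\ell_J(z_j)\ge2t_j+4t_J\ge\sqrt2(\|z_j\|+\|z_J\|)$.

(b) Convexity follows from the properties of $\operatorname{smax}$. At points of $Y$ with $y_0=t_J$ we have $h_J<0\le\ell_J$, so $g_J=\ell_J$ nearby. Elsewhere $h_J$ is locally affine. The gradient of $g_J$ is a convex combination of vectors of norms $4\sqrt5$ and $40$.

(c) On $Y$ we have $\ell_J(y)\le12y_0+4t_J$. If $y_0\le t_J/2$, then $h_J-\ell_J\ge35t_J-52y_0\ge9t_J$. If $y_0\ge2t_J$, then $h_J-\ell_J\ge28y_0-45t_J\ge11t_J$. In both cases $\theta=1$. ∎

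In the first family, each player hides one scale. A player reveals nothing unless the query lies in the correct windows of all earlier players. The noise erases most of the remaining signs, a device familiar from probabilistic zero-chains [1].

**Proposition 4 (Lower bound in the accuracy).** Let $N\ge1$ and $M\ge2$ be integers, and let $0<p\le1/2$. Suppose

$$n\ge67N\ln M,\qquad\kappa^2\ge1681N+1600/p,\qquad\epsilon\le e^{-13NM}.$$

Then

$$Q(n,\kappa,\epsilon)\ge\frac{N\ln(pM)-1}{3p}.$$

*Proof.* **The games.** Put $q=4^{-M-4}$, $s_i=q^{2(i-1)}$, and $X_i=s_iY$. Then Assumption 1(i) holds. Write $y_i=x^{(i)}/s_i\in Y$, with first coordinate $y_{i,0}$. The function

$$\psi_j(y)=\max\{0,\,1-2|y_0-t_j|/t_j\}$$

is $2\cdot4^M$-Lipschitz and takes values in $[0,1]$. It equals one at $z_j$ and vanishes if $y_0\notin W_j$.

For $\mathbf J=(J_1,\ldots,J_N)\in\{1,\ldots,M\}^N$, let $\chi_i(x)=\prod_{l<i}\psi_{J_l}(y_l)$ for $1\le i\le N+1$. Give player $i$ the expected cost

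$$s_i\big(\chi_i(x)g_{J_i}(y_i)+\tfrac12\|y_i\|^2\big).$$

This cost is convex in $x^{(i)}$, and $F_i(x)=\chi_i(x)\nabla g_{J_i}(y_i)+y_i$.

**Monotonicity.** For $x,\tilde x\in X$, let $\Delta_i=\sqrt{s_i}\|y_i-\tilde y_i\|$. We have $|\chi_i(x)-\chi_i(\tilde x)|\le2\cdot4^M\sum_{l<i}\|y_l-\tilde y_l\|$. Together with Lemma 9(b), this gives

$$(F(x)-F(\tilde x))^T(x-\tilde x)\ge\sum_i\Delta_i^2-80\cdot4^M\sum_{l<i}q^{i-l}\Delta_l\Delta_i\ge\Big(1-\frac{80\cdot4^Mq}{1-q}\Big)\sum_i\Delta_i^2\ge0.$$

**Sharpness.** Let $x^*=(s_iz_{J_i})_i$. Every $\chi_i(x^*)$ equals one. By Lemma 9 and $\sqrt2-\sqrt2/4>1$,

$$F(x^*)^T(x-x^*)=\sum_is_i\big(\ell_{J_i}(y_i)+z_{J_i}^T(y_i-z_{J_i})\big)\ge\|x-x^*\|.$$

Thus $x^*$ is an equilibrium. By monotonicity, every equilibrium $z$ has $F(x^*)^T(z-x^*)\le0$. Hence $S=\{x^*\}$, and (1) holds with $\alpha=1$.

**The PoS determines $\mathbf J$.** Let $f(x)=1+N^{-1/2}\sum_ix_0^{(i)}$. This function is $1$-Lipschitz and has minimum one on $X$, so

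$$\mathrm{PoS}=1+N^{-1/2}\sum_is_it_{J_i}.$$

If two index vectors first differ at $i$, their PoS values differ by at least

$$N^{-1/2}s_i(3\cdot4^{-M}-q^2)>2q^{3N}\ge2e^{-13NM}\ge2\epsilon.$$

Here we used $N^{-1/2}\ge q^N$ and $M+4\le3M$. Any estimate is therefore within $\epsilon$ of the PoS for at most one $\mathbf J$.

**The samples.** Let $\xi$ be Bernoulli with mean $p$, and put

$$F_i(x,\xi)=F_i(x)+40(\xi/p-1)\,\chi_i(x)\big(1-\psi_{J_i}(y_i)\big)\operatorname{sign}(y_{i,0}-t_{J_i})\,e_0.$$

For fixed strategies of the other players, the added term is $e_0$ times a continuous function of $x^{(i)}_0$. So $F_i(x,\xi)$ is the partial gradient of a random cost. The samples are unbiased. Since $\sum_i\chi_i(1-\psi_{J_i})=\sum_i(\chi_i-\chi_{i+1})\le1$, we have

$$\mathbb E\|F(x,\xi)\|^2\le41^2N+1600/p\le\kappa^2.$$

**Counting the runs.** Consider a method with $K$ queries $x_1,\ldots,x_K$. Fix its internal randomness and $\xi_1,\ldots,\xi_K$. For a query $x$, let $\iota(x)$ be the first $i$ with $y_{i,0}\notin W_{J_i}$, or $N+1$ if there is none. With $i=\iota(x)$, the following hold.

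- The indices $J_1,\ldots,J_{i-1}$ can be read from $x$, because the windows are disjoint. With $x$ and $\xi$, they determine $\chi_i(x)$ and all blocks $l<i$ of the answer.
- If $i\le N$, block $i$ equals $y_i+40(\xi/p)\chi_i(x)\operatorname{sign}(y_{i,0}-t_{J_i})e_0$.
- Every block $l>i$ equals $y_l$.

So the answer is determined by $x$, $\xi$, $\iota(x)$, and, when $\xi=1$, one sign.

Let $P_0=1$ and $P_k=\max\{P_{k-1},\iota(x_k)\}$. The earlier queries and their values of $\iota$ determine $J_l$ for all $l<P_{k-1}$. If $x_k$ misses one of the corresponding windows, then $\iota(x_k)$ is already determined. Otherwise $\iota(x_k)=P_k$. By induction, the whole run is determined by the nondecreasing sequence $P_1,\ldots,P_K$ and $\sum_k\xi_k$ signs. As $\mathbf J$ varies, there are thus at most $\binom{K+N}N2^{\sum_k\xi_k}$ outputs.

Draw $\mathbf J$ uniformly. The probability of success is at most

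$$M^{-N}\binom{K+N}N(1+p)^K\le(pM)^{-N}\Big(\frac{1+p}{1-p}\Big)^K\le(pM)^{-N}e^{3pK},$$

where we used $\binom{K+N}Np^N(1-p)^K\le1$ and $p\le1/2$. Requiring this to be at least $2/3$ proves the claim. ∎

The second family shows that the dimension must appear inside the double logarithm. The first player prevents a method from querying an equilibrium. The second player may or may not have a cheaper equilibrium strategy, hidden in one of many coordinates.

**Proposition 5 (Lower bound in the dimension).** Let $M\ge2$ be an integer, $n\ge16^M$, and $\kappa\ge41$. Then

$$Q(n,\kappa,\epsilon)\ge\min\Big\{\log_2\frac M{12},\ \frac1{864\,\epsilon^2}\Big\}.$$

The hard instances are two-player games in which both players have the same convex cost.

*Proof.* **The games.** Put $D=M4^M$ and $\beta=12\epsilon<1$. Let $X=Y\times Z$, where

$$Z=\Big\{(\mu,\nu,s)\in\mathbb R^D_+\times\mathbb R^D_+\times\mathbb R:\ \sum_l\mu_l=\tfrac14,\ \ \nu\le\beta\mu,\ \ s=\sum_l\nu_l\Big\}.$$

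The dimension is at most $67\ln M+2D+1\le16^M$. The squared diameter is at most $1/4+5/16<1$.

For $J\in\{1,\ldots,M\}$ and $j\in\{0,1,\ldots,D\}$, with the convention $\mu_0\equiv\nu_0\equiv0$, define

$$\tilde\ell=\ell_J(y)+2(s-\nu_j),\qquad\tilde h=h_J(y)+2(s-\beta\mu_j),\qquad g=\operatorname{smax}_{t_J}(\tilde\ell,\tilde h).$$

Both players have the convex expected cost $g$. On $X$,

$$h_J-\ell_J-2\mu_j\le\tilde h-\tilde\ell\le h_J-\ell_J.\tag{7}$$

In particular, $g=\tilde\ell$ near every point of $X$ with $y_0=t_J$. As in Lemma 9(b), $F=\nabla g$ is continuous and monotone, and $\|F\|^2\le1608$.

**Sharpness and the PoS.** Let $Z_j=\{(\mu,\nu,s)\in Z:s=\nu_j\}$ and $S'=\{z_J\}\times Z_j$. Setting $\nu_l=0$ for all $l\ne j$ and adjusting $s$ moves a point of $Z$ into $Z_j$, over a distance of at most $\sqrt2(s-\nu_j)$. With Lemma 9(a), this gives $\tilde\ell\ge\operatorname{dist}(\bullet,S')$ on $X$. On $S'$ we have $\tilde\ell=0$ and $F=\nabla\tilde\ell$. As in the previous proof, it follows that $S=S'$ and that (1) holds with $\alpha=1$.

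Take $f=1+\beta/4-s$, which has minimum one on $X$. If $j=0$, the PoS is $1+3\epsilon$. If $j\ge1$, the PoS is $1$, attained with $\mu_j=1/4$ and $\nu_j=\beta/4$.

**The samples.** Let $\xi$ be Bernoulli with mean $\beta^2$, and give both players the random cost $g+2\beta(1-\xi/\beta^2)\mu_j$. Its gradient is unbiased and has second moment at most $1608+4\le\kappa^2$.

Suppose $\xi=0$, $y_0\notin W_J$, and $\mu_j\le4^{-M}$. By (7) and Lemma 9(c), $\tilde h-\tilde\ell\ge7t_J$, so $\nabla g=\nabla\tilde h$. The answer is then

$$40\operatorname{sign}(y_0-t_J)\,e_0+2e_s,\tag{8}$$

where $e_s$ is the coordinate vector of $s$. This vector does not depend on $j$.

**Indistinguishability.** Fix the internal randomness of a method with $K$ queries. Feed it all sequences of answers of the form $\pm40e_0+2e_s$. This produces a set $\mathcal T$ of fewer than $2^K$ queries, which does not depend on the game. Draw $J\in\{1,\ldots,M\}$ and $j\in\{1,\ldots,D\}$ uniformly, and consider three events.

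- Some query in $\mathcal T$ has $y_0\in W_J$. This has probability at most $2^K/M$.
- Some query in $\mathcal T$ has $\mu_j>4^{-M}$. Each query has at most $4^M$ such coordinates, so this has probability at most $2^K4^M/D=2^K/M$.
- Some $\xi_k$ equals one. This has probability at most $144K\epsilon^2$.

If none of them occurs, induction shows that the runs on the games $(J,0)$ and $(J,j)$ stay in $\mathcal T$ and receive the same answers (8). They return the same estimate, which is accurate for at most one of the two games. Adding the two success probabilities gives

$$\tfrac43\le1+2^{K+1}/M+144K\epsilon^2.$$

One of the last two terms is at least $1/6$, which proves the claim. ∎

We can now state the main result.

**Theorem 2 (Minimax sample complexity of the PoS).** Let $\kappa\ge100$, $n\ge1$, and $0<\epsilon\le1/16$.

**(i)** Put $\Phi=\min\{n,\ \ln\ln(n/\epsilon),\ \epsilon^{-2}\}$. There are universal constants $c_1,c_2>0$ such that

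$$c_1\Phi\ \le\ Q(n,\kappa,\epsilon)\ \le\ c_2\,(\kappa^4\ln\kappa)\,\Phi.$$

**(ii)** If $\ln(1/\epsilon)\ge\kappa^5$ and $\kappa^2\ln\ln(1/\epsilon)\le n\le1/\epsilon$, then

$$Q(n,\kappa,\epsilon)=\Theta\big(\kappa^4\ln\ln(1/\epsilon)\big).$$

*Proof.* Both upper bounds follow from Proposition 3.

(i) First, $Q\ge1$. Indeed, for $X=[0,1]$ and $f(x)=1+x$, the mappings $F\equiv1$ and $F\equiv-1$ give PoS values $1$ and $2$. This covers the cases below in which $M$ is bounded by a universal constant.

Proposition 4 with $N=1$, $p=1/2$, and $M=\lfloor\min\{e^{n/67},\frac1{13}\ln(1/\epsilon)\}\rfloor$ gives

$$Q=\Omega\big(\min\{n,\ln\ln(1/\epsilon)\}\big).$$

If $n\le1/\epsilon$, then $\ln\ln(n/\epsilon)\le2\ln\ln(1/\epsilon)$, and the claim follows.

If $n>1/\epsilon$, then $\ln\ln(n/\epsilon)\le2\ln\ln n$. Proposition 5 with $M=\lfloor\log_{16}n\rfloor$ gives $Q=\Omega(\min\{\ln\ln n,\epsilon^{-2}\})$, and the claim follows again.

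(ii) Put $L=\ln(1/\epsilon)$ and choose

$$N=\lfloor\kappa^2/3600\rfloor,\qquad p=3600/\kappa^2,\qquad M=\lfloor L/\kappa^2\rfloor.$$

Then $p\le1/2$, $1681N+1600/p\le\kappa^2$, $13NM\le L$, and $67N\ln M\le\kappa^2\ln L\le n$. So Proposition 4 applies. Since $pM\ge L/\kappa^4\ge L^{1/5}$, it gives

$$Q\ge\frac{\kappa^2}{10800}\Big(\frac N5\ln L-1\Big)=\Omega(\kappa^4\ln L).\qquad∎$$

**Remark 5.** Fix $\kappa\ge100$ and let constants depend on it. By Proposition 1, a point within $\epsilon$ of some equilibrium can be found from $\mathcal O(\ln\ln(1/\epsilon))$ samples in every dimension. By Theorem 2, the best dimension-free bound for the PoS is $\sup_nQ(n,\kappa,\epsilon)=\Theta(\epsilon^{-2})$. That order is reached only when $n$ is doubly exponential in $\epsilon^{-2}$.
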